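# THE CRITICAL STEP-SIZE EXPONENT FOR HALPERN ITERATION WITH PRODUCTS OF BREGMAN RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the step sizes $\lambda_n$ may tend to zero, relative to the anchor weights $\alpha_n$, in the Halpern–Bregman iteration for a common zero of finitely many maximal monotone operators. Let $E$ be a reflexive real Banach space of dimension at least two. Let $q(E)$ be the infimum of those $q$ for which $E^*$ has an equivalent norm with modulus of convexity of power type $q$. If $\lambda_n^q=O(\alpha_n)$ for some $0<q<q(E)$, then for *every* strongly coercive Legendre function $f:E\to\mathbb R$ there is a problem with two operators on which the iterates stay away from the only common zero. This exponent is optimal: for $q\ge2$, some such $f$ gives strong convergence whenever $\alpha_n=o(\lambda_n^q)$ if and only if $E^*$ has an equivalent norm of power type $q$. In $\ell_p$ and $L_p[0,1]$, with $\alpha_n=1/(n+1)$ and $\lambda_n=(n+1)^{-\theta}$, a suitable $f$ exists exactly when $\theta\le1-1/p$ for $1<p<2$, and exactly when $\theta<1/2$ for $2\le p<\infty$.

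**Key Words and Phrases:** Halpern iteration, Bregman resolvent, maximal monotone operator, vanishing step size, lower bound, modulus of convexity, renorming.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 46B03, 46B20.

## 1. Introduction

Throughout, $E$ is a reflexive real Banach space of dimension at least two, $E^*$ is its dual, and $\langle\xi,x\rangle$ is the value of $\xi\in E^*$ at $x\in E$. Given maximal monotone operators $A_1,\dots,A_N:E\to2^{E^*}$, the *common zero problem* asks for a point of $\bigcap_iA_i^{-1}(0)$.

By a *kernel* we mean a strongly coercive Legendre function $f:E\to\mathbb R$. A kernel is *regular* if it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. The resolvent of $A$ with step size $\lambda>0$ is
$$Res^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f .$$

For one operator with a zero in a Hilbert space, Rockafellar [21] proved weak convergence of the proximal point algorithm when the step sizes are bounded away from zero. Brézis and Lions [6] relaxed this condition to $\sum\lambda_n^2=\infty$. Kamimura and Takahashi [13] and Xu [26] obtained strong convergence by adding an anchor in the manner of Halpern [11]. Suantai, Cho and Cholamjiak [24] carried Halpern's method over to Bregman strongly nonexpansive mappings.

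Ogbuisi and Mewomo [15] combined the common zero problem with equilibrium and fixed point problems in the scheme
$$\begin{cases}y_n=Res^f_{\lambda_n^NA_N}\circ\cdots\circ Res^f_{\lambda_n^1A_1}x_n,\\ u_n=R_M\circ\cdots\circ R_1y_n,\\ x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+\beta_n\nabla f(u_n)+\sum_{j=1}^\infty\gamma_{nj}\nabla f(T_ju_n)\big).\end{cases}\tag{1.1}$$
Here $f$ is a regular kernel, the $R_k$ are resolvents of equilibrium bifunctions, the $T_j$ are left Bregman strongly nonexpansive, and the weights sum to one. Their Theorem 3.1 asserts strong convergence to the Bregman projection of $u$ onto the common solution set. It assumes that $\alpha_n\to0$, that $\sum\alpha_n=\infty$, that $\beta_n$ and $\sum_j\gamma_{nj}$ stay in a compact subinterval of $(0,1)$, and that
$$\liminf_{n\to\infty}\lambda_n^i>0,\qquad i=1,\dots,N.\tag{1.2}$$
A condition on the individual weights is also needed, since these hypotheses allow $\gamma_{n2}=0$ for all $n$. We supply one in Theorem 3.2.

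We ask how far (1.2) can be weakened if the kernel may be designed for the purpose. For lower bounds it suffices to take $R_k=T_j=I$ and equal step sizes, so that (1.1) becomes
$$\begin{cases}y_n=Res^f_{\lambda_nA_N}\circ\cdots\circ Res^f_{\lambda_nA_1}x_n,\\ x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(y_n)\big).\end{cases}\tag{1.3}$$

The closest work we know is the preprint [28], which gives sharp thresholds for vanishing resolvent parameters in viscosity iterations. One of its examples combines a resolvent with the projection onto a line and contracts only by the factor $(1+\lambda_n^2)^{-1}$, as happens for a plane rotation. We therefore claim no novelty for the quadratic threshold of the Euclidean kernel, or for pairing a rotation with a projection. Such an example concerns one kernel and does not exclude a better one.

On the geometric side, Pisier [16] characterized renormings of power type by martingale inequalities. Deville, Godefroy and Zizler [8] and Bartlett, Giles and Vanderwerff [2] derived superreflexivity from pointwise and directional moduli of power type. Srebro, Sridharan and Tewari [22] showed that martingale type governs the best regret of online mirror descent.

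In this paper we show that the same geometry decides whether (1.3) converges at all. Theorem 3.1 is a lower bound for every kernel and for prescribed sequences $\alpha_n,\lambda_n$. Its main step is to find one point at which $f^*$ is nearly affine along some segment *at every small scale*. Theorem 3.2 is a convergence theorem for the full scheme (1.1) with the matching exponent. Theorem 3.3 characterizes power-type renormability by convergence of (1.3). For power step sizes in Lebesgue spaces we also settle the critical case. In a general space part of the critical case remains open; see Remark 3.5.

## 2. Preliminaries

Let $f$ be a kernel. Then $f$ is continuous, strictly convex and Gâteaux differentiable, and $f^*$ is bounded on bounded sets. The gradient $\nabla f:E\to E^*$ is a norm-to-weak continuous bijection with inverse $\nabla f^*$ (see [3]). The resolvents of a maximal monotone operator with a zero are single-valued and defined on all of $E$ (see [4, 20]).

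The Bregman distance $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ satisfies
$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle\nabla f(x)-\nabla f(y),y-z\rangle,\tag{2.1}$$
$$D_f(y,x)=D_{f^*}(\nabla f(x),\nabla f(y)).\tag{2.2}$$
For a nonempty closed convex set $\Omega$, the minimizer of $D_f(\cdot,u)$ on $\Omega$ is denoted by $Proj^f_\Omega u$. For any function $g$ we write
$$\Delta_g(x,h)=g(x+h)+g(x-h)-2g(x).$$

**Definition 2.1.** A *schedule* is a sequence of pairs $(\alpha_n,\lambda_n)\in(0,1)\times(0,\infty)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(i) It is *admissible for $f$* if (1.3) converges strongly to $Proj^f_\Omega u$ for all $u,x_1\in E$ and all finite families of maximal monotone operators with $\Omega=\bigcap_iA_i^{-1}(0)\ne\emptyset$.

(ii) It *stalls for $f$* if there are two maximal monotone operators with exactly one common zero $z$, and a point $u=x_1$, such that (1.3) gives $\inf_n\|x_n-z\|>0$.

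A schedule that stalls is not admissible.

**Definition 2.2.** Let $T$ be a mapping from a closed convex subset of $E$ into $E$, with fixed point set $F(T)$. Let $\hat F(T)$ be the set of weak limits of sequences $\{w_n\}$ with $\|w_n-Tw_n\|\to0$. We call $T$ *BSNE* if $F(T)=\hat F(T)\neq\emptyset$ and the following hold for each $z\in F(T)$:

(i) $D_f(z,Tw)\le D_f(z,w)$ for all $w$;

(ii) if $\{w_n\}$ is bounded and $D_f(z,w_n)-D_f(z,Tw_n)\to0$, then $D_f(Tw_n,w_n)\to0$.

For a regular kernel, the resolvents of monotone equilibrium bifunctions satisfying the usual conditions are BSNE (see [18, 19]).

Let $2\le q<\infty$. A Banach space is *$q$-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. This property passes to larger $q$. We set
$$q(E)=\inf\{q\ge2:E^*\text{ is }q\text{-convexifiable}\}\in[2,\infty].$$

The next four lemmas are known.

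**Lemma 2.3.** ([7, Theorem 2.10], [27, Section 3.6]) *A kernel $f$ is regular if and only if $f^*$ is a regular kernel on $E^*$. In that case $\nabla f$ and $\nabla f^*$ are bounded and uniformly continuous on bounded sets, and the sets $\{x:D_f(z,x)\le c\}$ are bounded. Moreover, for bounded sequences, $D_f(y_n,x_n)\to0$ implies $\|y_n-x_n\|\to0$.*

**Lemma 2.4.** ([1, 9, 16, 25]) *Let $q\ge2$ and $1/p+1/q=1$.*

*(i) A Banach space is $q$-convexifiable if and only if it has an equivalent norm $|\cdot|$ with $\Delta_{|\cdot|^q}(x,h)\ge c|h|^q$ for some $c>0$ and all $x,h$.*

*(ii) $E^*$ is $q$-convexifiable if and only if $E$ has an equivalent norm $|\cdot|$ with $\Delta_{|\cdot|^p}(x,h)\le K|h|^p$ for some $K$ and all $x,h$.*

*(iii) $q(E)<\infty$ if and only if $E$ is superreflexive, and this holds if and only if $E$ has an equivalent uniformly convex norm.*

By (i), applied to an $\ell_q$-sum with $\mathbb R$, a space is $q$-convexifiable as soon as one of its closed hyperplanes is.

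**Lemma 2.5.** (Xu [26]) *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If $d_n\ge0$, $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\sigma_n$ and $\limsup\sigma_n\le0$, then $d_n\to0$.*

**Lemma 2.6.** (Stegall [23]) *Let $B$ be the closed unit ball of a reflexive space $X$ and let $\varphi:B\to\mathbb R$ be continuous and bounded. Then $\varphi+\psi$ attains its maximum on $B$ for some $\psi\in X^*$ with $\|\psi\|\le1$.*

The next two lemmas are also standard, and we include their short proofs. The first is a gliding hump argument. For results of the second kind see [5].

**Lemma 2.7.** *For each sequence $\{h_k\}_{k\ge1}$ in $E^*$ there is $v\in E$ with $|\langle h_k,v\rangle|\ge2\cdot3^{-k}\|h_k\|$ for all $k$.*

*Proof.* Take unit vectors $v_k$ with $\langle h_k,v_k\rangle=\|h_k\|$. Choose signs $\epsilon_k$ successively so that $|\langle h_k,\sum_{l\le k}\epsilon_l3^{-l}v_l\rangle|\ge3^{-k}\|h_k\|$. Since $\sum_{l>k}3^{-l}=3^{-k}/2$, the vector $v=4\sum_l\epsilon_l3^{-l}v_l$ works. $\square$

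In Lemmas 2.8–2.10, $Y$ is a nonzero Banach space with open unit ball $U$.

**Lemma 2.8.** *Let $q\ge2$ and $c>0$. Suppose that $g:U\to\mathbb R$ is bounded and convex, and that $\Delta_g(\eta,h)\ge c\|h\|^q$ whenever $\eta\pm h\in U$. Then $Y$ is $q$-convexifiable.*

*Proof.* The function $G(\eta)=\Delta_g(0,\eta)$ is even, bounded and convex. It satisfies $G(0)=0$, $G(\eta)\ge c\|\eta\|^q$ and $\Delta_G(\eta,h)\ge2c\|h\|^q$. It has a Lipschitz constant $L\ge c$ on the ball of radius $3/4$. The set $B=\{G\le c2^{-q}\}$ lies in the closed ball of radius $1/2$ and is the unit ball of an equivalent norm $|\cdot|$.

Let $\eta\pm h\in B$ and put $s=c\|h\|^q/L\le1/4$. Then $G(\eta)\le c2^{-q}-Ls$, so $(1+s)\eta\in B$. Hence $|\eta|\le1-s/2$, which is the required estimate. $\square$

Let $\mathcal K$ be the set of convex functions from $U$ to $[0,1]$. For $0<t<1$ put
$$P(t)=\{(\eta,h):\eta\pm h\in U,\ \|h\|\ge t\},\qquad\rho(t)=\sup_{g\in\mathcal K}\ \inf_{(\eta,h)\in P(t)}\Delta_g(\eta,h).$$
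The following lemma is a form of the submultiplicativity principle of Pisier [16]. For versions concerning the moduli of equivalent norms see Raja [17] and García-Lirola and Raja [10]. We give a direct proof of the form we need.

**Lemma 2.9.** *If $r\ge2$ and $Y$ is not $r$-convexifiable, then $\rho(t)\le3(4t)^r$ for all $0<t<1/4$.*

*Proof.* We first show that
$$\rho(4st)\ge\tfrac13\rho(s)\rho(t),\qquad0<s,t\le1/4.\tag{2.3}$$
Let $g_1,g_2\in\mathcal K$ satisfy $\Delta_{g_1}\ge\delta_1$ on $P(t)$ and $\Delta_{g_2}\ge\delta_2$ on $P(s)$, where $\delta_1,\delta_2\in[0,2]$. For $\zeta\in U$ choose an affine minorant $l_\zeta$ of $g_1$ with $l_\zeta(\zeta)=g_1(\zeta)$. The second difference of the nonnegative function $g_1-l_\zeta$ along $[\zeta,\eta]$ gives
$$g_1(\eta)-l_\zeta(\eta)\ge\delta_1\quad\text{if }\eta\in U,\ \|\eta-\zeta\|\ge2t.\tag{2.4}$$
For $\eta\in U$ define
$$G(\eta)=\sup\Big\{l_\zeta(\eta)+\delta_1g_2\Big(\frac{\eta-\zeta}{4t}\Big):\zeta\in U,\ \|\eta-\zeta\|<4t\Big\}.$$
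The term with $\zeta=\eta$ is at least $g_1(\eta)$, and $0\le G\le3$. By (2.4), the terms with $\|\eta-\zeta\|\ge2t$ are at most $g_1(\eta)$. So the supremum may be restricted to $\|\eta-\zeta\|<2t$.

If $\eta\pm h\in U$ and $\|h\|\le2t$, every such $\zeta$ also occurs in the suprema defining $G(\eta\pm h)$. Therefore
$$\Delta_G(\eta,h)\ge\delta_1\inf_{\|\eta-\zeta\|<2t}\Delta_{g_2}\Big(\frac{\eta-\zeta}{4t},\frac h{4t}\Big)\ge0.$$
Thus $G$ is bounded and locally midpoint convex, hence convex. The same inequality gives $\Delta_G(\eta,h)\ge\delta_1\delta_2$ when $\|h\|=4st$, and convexity extends this to all of $P(4st)$. Since $G/3\in\mathcal K$, (2.3) follows.

Now suppose that the lemma fails at $t$. Put $\tau=4t$ and write $\rho(t)=3\tau^r/\mu$ with $0<\mu<1$. By (2.3) and induction, $\rho(\tau^k/4)\ge3\tau^{kr}\mu^{-k}$. Choose $g_k\in\mathcal K$ with $\Delta_{g_k}\ge\tau^{kr}\mu^{-k}$ on $P(\tau^k/4)$, and let $g=\sum_{k\ge1}\mu^kg_k$. If $\eta\pm h\in U$ and $\tau^k\le\|h\|<\tau^{k-1}$, then
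$$\Delta_g(\eta,h)\ge\tau^{kr}\ge\tau^r\|h\|^r.$$
By Lemma 2.8, $Y$ is $r$-convexifiable, a contradiction. $\square$

A bound on $\rho(t)$ yields an almost flat segment whose midpoint depends on $t$. The next lemma places segments of all scales at a common midpoint.

**Lemma 2.10.** *Let $g:U\to\mathbb R$ be bounded and convex. Let $t_k\in(0,1)$ and $\delta_k>\rho(t_k)$ for $k\ge1$. Then there are $\xi\in U$, $c>0$ and $h_k\in Y$ such that, for all $k$,*
$$\xi\pm h_k\in U,\qquad\|h_k\|\ge2^{-k}t_k,\qquad\Delta_g(\xi,h_k)\le c\,2^k\delta_k.$$

*Proof.* After normalizing, we may assume $g\in\mathcal K$. The set $\mathcal K$ is convex, and it is compact in the topology of pointwise convergence.

Fix $k$. The open sets $\{\varphi:\Delta_\varphi(\eta,h)<\delta_k\}$, with $(\eta,h)\in P(t_k)$, cover $\mathcal K$. Choose a subcover given by $m$ pairs. The corresponding second differences map $\mathcal K$ onto a compact convex subset of $\mathbb R^m$ which is disjoint from $[\delta_k,\infty)^m$. A separating functional has nonnegative coefficients, which we normalize to sum to one. This gives a random pair $(\eta_k,\zeta_k)$, with finitely many values in $P(t_k)$, such that
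$$\mathbb E\,\Delta_\varphi(\eta_k,\zeta_k)\le\delta_k\quad\text{for every }\varphi\in\mathcal K.\tag{2.5}$$

Take these pairs independent, and put $\xi=\sum_k2^{-k}\eta_k$ and $h_k=2^{-k}\zeta_k$. For fixed values of $\eta_l$, $l\ne k$, the function
$$\eta\mapsto g\Big(2^{-k}\eta+\sum_{l\ne k}2^{-l}\eta_l\Big)$$
belongs to $\mathcal K$. Since $g$ is continuous, Fubini's theorem and (2.5) give $\mathbb E\,\Delta_g(\xi,h_k)\le\delta_k$. Hence
$$\mathbb E\sum_k2^{-k}\delta_k^{-1}\Delta_g(\xi,h_k)\le1.$$
All terms are nonnegative, so any outcome at which the sum is at most one proves the lemma. $\square$

We now turn flatness of $f^*$ into a counterexample.

**Lemma 2.11.** *Let $f$ be a kernel and $(\alpha_n,\lambda_n)$ a schedule. Suppose that $\xi,h_n\in E^*$ and $e,v\in E$, with $e\ne0$, satisfy for all large $n$*
$$\langle h_n,e\rangle=0,\qquad|\langle h_n,v\rangle|\ge2\lambda_n,\qquad\Delta_{f^*}(\xi,h_n)=O(\alpha_n).\tag{2.6}$$
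*Then the schedule stalls for $f$. If $f$ is regular, the stalling sequence converges strongly to a point that is not a common zero.*

*Proof.* By (2.6), $e$ and $v$ are linearly independent. Let $e^*,v^*\in E^*$ be biorthogonal to them. Put
$$\bar x=\nabla f^*(\xi),\qquad z=\bar x-e,\qquad\Pi=z+\operatorname{span}\{e,v\},$$
$$Bx=\langle v^*,x-z\rangle e^*-\langle e^*,x-z\rangle v^*.$$
The map $B$ is continuous and affine, and $\langle Bx-By,x-y\rangle=0$. With $N$ denoting the normal cone, define
$$A_1=N_{[z,\bar x]},\qquad A_2=B+N_\Pi.\tag{2.7}$$
Both operators are maximal monotone [20], and
$$A_2(z+te+rv)=\{\zeta\in E^*:\langle\zeta,e\rangle=r,\ \langle\zeta,v\rangle=-t\}.\tag{2.8}$$
Hence $z$ is their only common zero.

Write $w_n=Res^f_{\lambda_nA_2}\bar x=z+t_ne+r_nv$. Then $\xi-\nabla f(w_n)\in\lambda_nA_2w_n$ and $\bar x-w_n=(1-t_n)e-r_nv$. By (2.8),
$$\langle\xi-\nabla f(w_n),e\rangle=\lambda_nr_n=\langle\xi-\nabla f(w_n),\bar x-w_n\rangle\ge D_f(w_n,\bar x)\ge0.\tag{2.9}$$
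The Fenchel–Young inequality at $\xi\pm h_n$ gives
$$D_f(w_n,\bar x)\ge\pm\langle h_n,w_n-\bar x\rangle-D_{f^*}(\xi\pm h_n,\xi).$$
The two distances $D_{f^*}(\xi\pm h_n,\xi)$ are nonnegative and have sum $\Delta_{f^*}(\xi,h_n)$. Thus, for large $n$,
$$\lambda_nr_n\ge r_n|\langle h_n,v\rangle|-\Delta_{f^*}(\xi,h_n)\ge2\lambda_nr_n-\Delta_{f^*}(\xi,h_n).$$
So $\lambda_nr_n=O(\alpha_n)$. Choose $K>0$ with $\lambda_nr_n\le K\alpha_n$ for all $n\ge1$.

Let $u=x_1=\nabla f^*(\xi+Ke^*)$ and
$$H=\{x\in E:\langle\nabla f(x)-\xi,e\rangle\ge0\}.$$
Then $x_1\in H$. If $x_n\in H$, then $\nabla f(x_n)-\xi\in N_{[z,\bar x]}(\bar x)$. Hence $Res^f_{\lambda_nA_1}x_n=\bar x$ and $y_n=w_n$. By (2.9),
$$\langle\nabla f(x_{n+1})-\xi,e\rangle=K\alpha_n-(1-\alpha_n)\lambda_nr_n\ge0.$$
By induction, every iterate lies in $H$. This set is norm closed, and it does not contain $z$ because $\nabla f$ is strictly monotone. Therefore the schedule stalls.

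Finally, (2.9) gives $D_f(w_n,\bar x)\to0$, and $\{w_n\}$ is bounded by strong coercivity. If $f$ is regular, Lemma 2.3 yields $w_n\to\bar x$ and then $x_n\to\bar x\neq z$. $\square$

For the convergence theorem we use two conditions on a kernel.

$(H_q)$ There is $c>0$ such that $D_f(y,x)\ge c\|\nabla f(x)-\nabla f(y)\|^q$ for all $x,y$.

$(W)$ For each $e$ in some set with dense linear span in $E$, there is $c_e>0$ such that $D_f(y,x)\ge c_e\langle\nabla f(x)-\nabla f(y),e\rangle^2$ for all $x,y$.

The following construction adapts the averaging argument of John and Zizler [12].

**Lemma 2.12.** *If $E^*$ is $q$-convexifiable, then $E$ has a regular kernel satisfying $(H_q)$. If $E$ is also separable, it has one satisfying both $(H_q)$ and $(W)$.*

*Proof.* Let $|\cdot|$ and $p$ be as in Lemma 2.4(ii). Let $\varphi$ be the $p$-th power of an equivalent uniformly convex norm on $E$. Then $\varphi$ is uniformly convex on bounded sets [25]. Put
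$$\varphi_m(x)=\inf_y\{\varphi(y)+m|x-y|^p\},\qquad f_0=|\cdot|^p+\sum_{m\ge1}2^{-m}\varphi_m.$$
Each $\varphi_m$ is convex and $0\le\varphi_m\le\varphi$. Hence $f_0$ is convex, strongly coercive and bounded on bounded sets.

Only points $y$ with $m|x-y|^p\le\varphi(x)$ matter in the infimum, so $\varphi_m\to\varphi$ uniformly on bounded sets. Given a bounded set and $\varepsilon>0$, some $\Delta_{\varphi_m}(x,h)$ is therefore bounded away from zero there for $\|h\|\ge\varepsilon$. Thus $f_0$ is uniformly convex, and hence totally convex, on bounded sets.

Using the same $y$ at $x$ and at $x\pm h$ gives $\Delta_{\varphi_m}(x,h)\le mK|h|^p$. So $\Delta_{f_0}(x,h)\le K'\|h\|^p$ for some $K'$. It follows that $f_0$ is uniformly Fréchet differentiable, with $D_{f_0}(y+h,y)\le K'\|h\|^p$. In particular $f_0$ is a regular kernel. From (2.1) and $D_{f_0}(y+h,x)\ge0$ we obtain
$$D_{f_0}(y,x)\ge\sup_h\big\{\langle\nabla f_0(x)-\nabla f_0(y),h\rangle-K'\|h\|^p\big\}=c\|\nabla f_0(x)-\nabla f_0(y)\|^q.$$

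If $E$ is separable, let $\{e_l\}$ be dense in its unit ball and put $Q(\xi)=\sum_l2^{-l}\langle\xi,e_l\rangle^2$. Adding this continuous nonnegative quadratic form preserves regularity. By Lemma 2.3, $f=(f_0^*+Q)^*$ is a regular kernel. Moreover,
$$D_{f^*}(\xi,\eta)\ge c\|\xi-\eta\|^q+Q(\xi-\eta).$$
By (2.2), $f$ satisfies $(H_q)$ and $(W)$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $E$ be a reflexive real Banach space of dimension at least two, and let $f:E\to\mathbb R$ be any strongly coercive Legendre function. A schedule $(\alpha_n,\lambda_n)$ stalls for $f$ in each of the following cases:*

*(i) $\lambda_n^2=O(\alpha_n)$;*

*(ii) $\lambda_n^q=O(\alpha_n)$ for some $0<q<q(E)$;*

*(iii) $E$ is not superreflexive and $\lambda_n\to0$;*

*(iv) $\lambda_n^q=o(\alpha_n)$ for some $q>2$ such that $E^*$ contains an isomorphic copy of $\ell_q$.*

*Proof.* In each case $\lambda_n\to0$, and we verify (2.6). For the first three cases, fix $e\ne0$ and let $Y=\{h\in E^*:\langle h,e\rangle=0\}$.

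**Case (i).** Choose $h\in Y$ and $v\in E$ with $\langle h,v\rangle=2$. The derivative of $s\mapsto f^*(sh)$ is monotone, so it is differentiable at some $s_0$. Consequently $\Delta_{f^*}(s_0h,\lambda h)=O(\lambda^2)$ as $\lambda\to0$. Take $\xi=s_0h$ and $h_n=\lambda_nh$.

**Cases (ii) and (iii).** Let $\rho$ be the function associated with $Y$. Consider a nonincreasing sequence $t_k\in(0,1/4)$ and numbers $\delta_k>\rho(t_k)$, to be chosen below. Put $s_k=6^{-k}t_k$. Apply Lemma 2.10 to the restriction of $f^*$ to the unit ball of $Y$, and then apply Lemma 2.7. We obtain $\xi,h_k'\in Y$ and $v\in E$ such that
$$|\langle h_k',v\rangle|\ge2s_k,\qquad\Delta_{f^*}(\xi,h_k')\le c\,2^k\delta_k.$$
For large $n$ define $k(n)$ by $s_{k(n)+1}<\lambda_n\le s_{k(n)}$, and put $h_n=h'_{k(n)}$. Then (2.6) holds provided that
$$2^{k(n)}\delta_{k(n)}=O(\alpha_n).\tag{3.1}$$

In case (ii) we may assume $q>2$, since otherwise (i) applies. Choose $r$ with $q<r<q(E)$. The hyperplane $Y$ is not $r$-convexifiable. Choose $b>4$ with $b^{r-q}\ge2\cdot6^q$, and set
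$$t_k=b^{-k},\qquad\delta_k=4(4t_k)^r.$$
Lemma 2.9 gives $\delta_k>\rho(t_k)$. Also,
$$2^k\delta_k=4^{r+1}(2b^{-r})^k\le4^{r+1}(6b)^{-kq}=4^{r+1}(6b)^qs_{k+1}^q.$$
Since $s_{k(n)+1}^q<\lambda_n^q=O(\alpha_n)$, (3.1) follows.

In case (iii), $Y$ is not $r$-convexifiable for any $r$, so Lemma 2.9 gives $\rho(1/5)=0$. Take $t_k=1/5$. For each $k$, only finitely many $n$ satisfy $k(n)=k$. Choose $\delta_k>0$ with $2^k\delta_k\le\alpha_n$ for all these $n$. Again (3.1) holds.

**Case (iv).** Let $S:\ell_q\to E^*$ be an isomorphic embedding with $\|S\eta\|\ge\|\eta\|$. After composing with the shift, we may assume that its range is a proper closed subspace. Some $e\in E\setminus\{0\}$ then annihilates this range.

Let $g=f^*\circ S$, let $\omega$ be the oscillation of $g$ on the closed unit ball of $\ell_q$, and put $\kappa=2^q(\omega+1)$. By Lemma 2.6, there is a functional $\psi$ of norm at most one such that $g-\kappa\|\cdot\|^q+\psi$ attains its maximum on this ball at a point $\eta$. Comparison with the value at $0$ gives $\|\eta\|\le1/2$. Let $\mathbf e_i$ be the unit vectors of $\ell_q$. If $|\eta(i)|\le t\le1/2$, maximality gives
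$$\Delta_g(\eta,t\mathbf e_i)\le\kappa\,\Delta_{\|\cdot\|^q}(\eta,t\mathbf e_i)\le2\kappa(2t)^q.\tag{3.2}$$

Choose $n_1<n_2<\cdots$ so that $(2\cdot3^k\lambda_n)^q\le\alpha_n$ for $n\ge n_k$. Since $\eta(i)\to0$, there is $i_k$ with $|\eta(i_k)|\le3^k\lambda_n$ for all $n_k\le n<n_{k+1}$. For these $n$ put $h_n=3^k\lambda_nS\mathbf e_{i_k}$. Lemma 2.7, applied to $\{S\mathbf e_{i_k}\}$, gives $v$ with $|\langle h_n,v\rangle|\ge2\lambda_n$. With $\xi=S\eta$, (3.2) gives $\Delta_{f^*}(\xi,h_n)\le2\kappa\alpha_n$.

In all four cases Lemma 2.11 completes the proof. $\square$

We next show that the exponent in (ii) cannot be improved, even for the full scheme (1.1). The proof is a variant of the argument of Maingé [14] used in [15].

**Theorem 3.2.** *Let $f$ be a regular kernel on $E$ and let $C\subset E$ be nonempty, closed and convex. Let $A_1,\dots,A_N$ be maximal monotone. Let $R_1,\dots,R_M:E\to C$, with $M\ge1$, and $T_j:C\to C$, $j\ge1$, be BSNE. Assume that*
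$$\Omega=\bigcap_iA_i^{-1}(0)\cap\bigcap_kF(R_k)\cap\bigcap_jF(T_j)\ne\emptyset.$$
*Let $\alpha_n\in(0,1)$ and $\beta_n,\gamma_{nj}\ge0$ satisfy*
$$\alpha_n+\beta_n+\sum_j\gamma_{nj}=1,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\gamma_{nj}/\alpha_n\to\infty\ \text{ for each }j.$$
*Suppose that, for each $i$, the step sizes $\lambda_n^i>0$ satisfy one of the following:*

*(S1) $f$ satisfies $(H_q)$ and $\alpha_n=o((\lambda_n^i)^q)$;*

*(S2) $q>2$, $f$ satisfies $(H_q)$ and $(W)$, and $\alpha_n=O((\lambda_n^i)^q)$.*

*Then, for all $u,x_1\in E$, the sequence (1.1) converges strongly to $Proj^f_\Omega u$.*

*Proof.* Write $D=D_f$. The fixed point set of a BSNE mapping $T$ consists of those $w$ in its domain with $D(w,Tx)\le D(w,x)$ for all $x$. These inequalities are affine in $w$. Zero sets of maximal monotone operators are closed and convex, so $\Omega$ is closed and convex. Put $z=Proj^f_\Omega u$ and $d_n=D(z,x_n)$.

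Let $y_n^0=x_n$, $y_n^i=Res^f_{\lambda_n^iA_i}y_n^{i-1}$ and
$$\zeta_n^i=\frac{\nabla f(y_n^{i-1})-\nabla f(y_n^i)}{\lambda_n^i}\in A_iy_n^i.$$
By (2.1),
$$D(z,y_n^{i-1})-D(z,y_n^i)=D(y_n^i,y_n^{i-1})+\lambda_n^i\langle\zeta_n^i,y_n^i-z\rangle,\tag{3.3}$$
and both terms on the right are nonnegative. Hence $D(z,T_ju_n)\le D(z,u_n)\le d_n$. By Lemma 2.3, the series in (1.1) converges.

Apply (2.1) with $y=x_{n+1}$ and with $x$ equal to $u$, $u_n$ and $T_ju_n$. Average these identities with weights $\alpha_n,\beta_n,\gamma_{nj}$. The pairings cancel, and we obtain
$$d_{n+1}+\varepsilon_n\le(1-\alpha_n)d_n+\alpha_n\sigma_n,\tag{3.4}$$
where $\sigma_n=D(z,u)-D(x_{n+1},u)$ and
$$\varepsilon_n=(1-\alpha_n)\big(d_n-D(z,u_n)\big)+\sum_j\gamma_{nj}\big[D(z,u_n)-D(z,T_ju_n)+D(x_{n+1},T_ju_n)\big]\ge0.$$
In particular $d_n\le\max\{d_1,D(z,u)\}$. So all points produced by the algorithm lie in a bounded set.

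Let $J=\{n:d_{n+1}>(1-\alpha_n)d_n\}$. We claim that, if $J$ is infinite, then
$$\limsup_{n\in J}\sigma_n\le0.\tag{3.5}$$
While proving the claim we take all limits along $J$. There (3.4) gives $\varepsilon_n\le\alpha_nD(z,u)$. Hence $d_n-D(z,u_n)=O(\alpha_n)$ and, for each $j$,
$$D(z,u_n)-D(z,T_ju_n)\to0,\qquad D(x_{n+1},T_ju_n)\to0.$$
The quantity $d_n-D(z,u_n)$ is the sum of the nonnegative decreases of $D(z,\cdot)$ over the $N+M$ steps from $x_n$ to $u_n$. Each decrease is therefore $O(\alpha_n)$. In particular, by (3.3),
$$D(y_n^i,y_n^{i-1})=O(\alpha_n),\qquad0\le\langle\zeta_n^i,y_n^i-z\rangle=O(\alpha_n/\lambda_n^i).\tag{3.6}$$
By Definition 2.2 and Lemma 2.3, the displacement in each of these steps tends to zero in norm. So do $T_ju_n-u_n$ and $x_{n+1}-T_ju_n$.

Let $w$ be a weak cluster point of $\{x_{n+1}\}_{n\in J}$. Along the corresponding subsequence, all intermediate points converge weakly to $w$. Hence $w\in\hat F(R_k)=F(R_k)$ and $w\in\hat F(T_j)=F(T_j)$ for all $k,j$.

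Fix $i$. We show that
$$\zeta_n^i\rightharpoonup0\quad\text{and}\quad\langle\zeta_n^i,y_n^i-z\rangle\to0.\tag{3.7}$$
By $(H_q)$ and (3.6), $\|\zeta_n^i\|^q=O(\alpha_n/(\lambda_n^i)^q)$. Under (S1) this proves (3.7). Under (S2) it shows that $\{\zeta_n^i\}$ is bounded, and we have
$$\alpha_n/(\lambda_n^i)^2=O(\alpha_n^{1-2/q})\to0,\qquad\alpha_n/\lambda_n^i=O(\alpha_n^{1-1/q})\to0.$$
By $(W)$ and (3.6), $\langle\zeta_n^i,e\rangle\to0$ for all $e$ in a set with dense span. Together with boundedness and the second part of (3.6), this gives (3.7).

For $x^*\in A_ix$, monotonicity gives
$$\langle x^*,x-y_n^i\rangle\ge\langle\zeta_n^i,x-z\rangle-\langle\zeta_n^i,y_n^i-z\rangle.$$
By (3.7), $\langle x^*,x-w\rangle\ge0$. Maximality yields $0\in A_iw$, and so $w\in\Omega$. Since $D(\cdot,u)$ is weakly lower semicontinuous and $z$ minimizes it on $\Omega$, (3.5) follows.

Put $\sigma_n'=\sigma_n$ for $n\in J$ and $\sigma_n'=0$ otherwise. Whether $J$ is finite or infinite, we have $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\sigma_n'$ for all $n$, and $\limsup\sigma_n'\le0$. Lemma 2.5 gives $d_n\to0$, and Lemma 2.3 gives $x_n\to z$. $\square$

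The category step in the next proof is in the spirit of [2, 8].

**Theorem 3.3.** *Let $E$ be a reflexive real Banach space of dimension at least two and let $2\le q<\infty$. The following are equivalent:*

*(i) $E^*$ is $q$-convexifiable;*

*(ii) there is a regular kernel for which every schedule with $\alpha_n=o(\lambda_n^q)$ is admissible;*

*(iii) there is a kernel for which no schedule with $\alpha_n=o(\lambda_n^q)$ stalls.*

*Proof.* For (i)$\Rightarrow$(ii), use Lemma 2.12 and Theorem 3.2 with $C=E$, $R_k=T_j=I$, $\beta_n=0$ and $\gamma_{nj}=2^{-j}(1-\alpha_n)$. The implication (ii)$\Rightarrow$(iii) is immediate.

Suppose that (i) fails, and let $f$ be any kernel. Fix $e\ne0$ and let $Y=\{h\in E^*:\langle h,e\rangle=0\}$. This hyperplane is not $q$-convexifiable. The sets
$$F_m=\big\{\xi\in Y:\Delta_{f^*}(\xi,h)\ge\|h\|^q/m\text{ for all }h\in Y\text{ with }\|h\|\le1/m\big\}$$
are closed. If $F_m$ contained a ball of $Y$ with centre $\xi_0$ and radius $\varepsilon\le1/m$, Lemma 2.8 would apply to $\eta\mapsto f^*(\xi_0+\varepsilon\eta)$, which is impossible. By Baire's theorem, some $\xi\in Y$ belongs to no $F_m$.

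Taking $m\ge k3^{kq}$, we find $h_k'\in Y$ with $0<\|h_k'\|\le1$ and
$$\Delta_{f^*}(\xi,h_k')\le s_k^q/k,\qquad\text{where }s_k=3^{-k}\|h_k'\|.$$
Lemma 2.7 gives $v$ with $|\langle h_k',v\rangle|\ge2s_k$. Split the positive integers into consecutive finite blocks $I_k$ with $|I_k|\ge ks_k^{-q}$. For $n\in I_k$ set
$$\lambda_n=s_k,\qquad\alpha_n=s_k^q/k,\qquad h_n=h_k'.$$
This is a schedule with $\alpha_n=o(\lambda_n^q)$, and it satisfies (2.6). By Lemma 2.11 it stalls for $f$. Hence (iii) fails. $\square$

**Corollary 3.4.** *Let $\alpha_n=(n+1)^{-a}$ and $\lambda_n=(n+1)^{-\theta}$, where $0<a\le1$ and $\theta>0$. If $\theta<a/q(E)$, this schedule is admissible for some regular kernel on $E$. If $\theta>a/q(E)$, it stalls for every kernel on $E$.*

*Proof.* In the first case apply Theorem 3.3 with $q(E)<q<a/\theta$. In the second apply Theorem 3.1(ii) with $q=a/\theta$. $\square$

**Remark 3.5.** Suppose that $q(E)<\infty$ and $\theta=a/q(E)$. If $q(E)=2$, the schedule stalls for every kernel by Theorem 3.1(i). If $q(E)>2$, the infimum defining $q(E)$ is attained and $E$ is separable, then the schedule is admissible for some regular kernel, by Lemma 2.12 and (S2). We do not decide this critical case for the remaining spaces.

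## 4. Applications

**4.1. Lebesgue spaces.** Here the classification of power schedules is complete.

**Theorem 4.1.** *Let $E=\ell_p$ or $L_p[0,1]$, with $1<p<\infty$. Let $\alpha_n=(n+1)^{-a}$ and $\lambda_n=(n+1)^{-\theta}$, where $0<a\le1$ and $\theta\in\mathbb R$. This schedule is admissible for some kernel if and only if*
$$\theta\le a\Big(1-\frac1p\Big)\quad\text{when }1<p<2,\qquad\qquad\theta<\frac a2\quad\text{when }p\ge2.$$
*In these ranges the kernel can be chosen regular. Outside them the schedule stalls for every kernel. If $p<2$ and $\theta=a(1-1/p)$, it stalls for each of the kernels $\|\cdot\|_p^s/s$, $s>1$.*

*Proof.* If $p\ge2$, then $E^*$ is $2$-convexifiable (see [1]). Apply Theorems 3.3 and 3.1(i).

Let $p<2$ and $q=p/(p-1)>2$. Then $E$ is separable, and $E^*$ is $q$-convexifiable and contains $\ell_q$. If $\theta q\le a$, apply Lemma 2.12 and Theorem 3.2 with (S2). If $\theta q>a$, apply Theorem 3.1(iv).

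Finally, let $\theta q=a$ and $f=\|\cdot\|_p^s/s$. Then $f^*=\|\cdot\|_q^{s'}/s'$, where $s'=s/(s-1)$. For disjointly supported unit vectors $\xi,h\in E^*$,
$$\Delta_{f^*}(\xi,\lambda_nh)=\frac2{s'}\big((1+\lambda_n^q)^{s'/q}-1\big)=O(\alpha_n).$$
Choose $e\ne0$ and $v$ with $\langle h,e\rangle=0$ and $\langle h,v\rangle=2$, and apply Lemma 2.11. $\square$

Thus, for $p<2$, the usual kernels miss an endpoint that another kernel reaches. On $L_p[0,1]$ an explicit choice is given by
$$f^*(\xi)=\int_0^1\Big(\frac{|\xi(t)|^q}q+\frac{\xi(t)^2}2\Big)dt.$$
This kernel is regular, and $D_{f^*}(\xi,\eta)\ge c\|\xi-\eta\|_q^q+\frac12\|\xi-\eta\|_2^2$. So $(H_q)$ holds, and $(W)$ holds with the dense set $L_2[0,1]$.

**4.2. Variational inequalities.** The operators (2.7) describe a simple problem. The zeros of $A_2$ solve the variational inequality for the continuous affine monotone map $B$ on the plane $\Pi$. The resolvent of $A_1$ is the Bregman projection onto a segment. Hence the lower bounds of Theorem 3.1 already hold for one affine variational inequality on a plane with one further convex constraint. The geometry of $E$ enters through the choice of the plane and the segment.

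**4.3. Convex minimization and bounded operators.** The operator $A_2$ in (2.7) is the sum of a skew map and a normal cone. For operators of either kind separately, the step-size condition need not depend on $q(E)$.

**Theorem 4.2.** *Theorem 3.2 remains true if, for any of the indices $i$, conditions (S1) and (S2) are replaced by one of the following:*

*(S3) $A_i=\partial\varphi_i$ for a proper lower semicontinuous convex function $\varphi_i$, and $\alpha_n=o(\lambda_n^i)$;*

*(S4) $f$ satisfies $(W)$, $A_i$ maps bounded sets to bounded sets, and $\alpha_n=o((\lambda_n^i)^2)$.*

*Proof.* Only the verification of $0\in A_iw$ changes. Under (S3), (3.6) gives
$$0\le\varphi_i(y_n^i)-\varphi_i(z)\le\langle\zeta_n^i,y_n^i-z\rangle\to0.$$
By weak lower semicontinuity, $w$ minimizes $\varphi_i$.

Under (S4), the sequence $\{\zeta_n^i\}$ is bounded. Also $\alpha_n/(\lambda_n^i)^2\to0$, and hence $\alpha_n/\lambda_n^i\to0$. So (3.7) follows from $(W)$ and (3.6), exactly as under (S2). $\square$
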